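\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\rbar}{\bar r}
\newcommand{\Rbar}{\bar R}

\title{Optimal Regret for a Fixed Function in\\ Noisy Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax lower bounds for noisy optimization in a reproducing kernel Hilbert space (RKHS) use a different hard function at each horizon $T$. We determine what can be achieved when the function is fixed and $T$ grows, with no assumption on the number or the shape of its maximizers.

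For the squared exponential kernel, every function in the RKHS can be optimized with average simple regret $O\big(\frac1T(\frac{\log T}{\log\log T})^2\big)$ or with average cumulative regret $O(\sqrt T)$, and both rates are optimal. The first is nearly the square of the minimax rate, and neither depends on the dimension. Within a broad class of stationary kernels, simple regret $T^{-1+o(1)}$ and cumulative regret $O(\sqrt T)$ are attainable for every fixed function if and only if the RKHS contains no non-zero compactly supported function. For the Mat\'ern kernel, a fixed function can force the minimax exponents at infinitely many horizons, but not at all of them. We find the exact exponents that can be forced at all large dyadic horizons.
\end{abstract}

\section{Introduction}

Gaussian process (GP) methods are a standard tool for maximizing an unknown function from noisy evaluations. In their non-Bayesian theory, the function is a fixed element of an RKHS, and one asks how the regret behaves as the number $T$ of evaluations grows. Scarlett, Bogunovic and Cevher \cite{SBC} gave the first algorithm-independent lower bounds for the noisy problem, covering the squared exponential (SE) and Mat\'ern kernels. These bounds are now known to be tight up to logarithmic factors, and they are the benchmark against which algorithms are declared optimal.

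The bounds are minimax. For each $T$, a needle is hidden in a nearly flat function, with its height and width tuned to $T$. Each such function becomes easy after the horizon for which it was built. The bounds therefore leave open whether a single function can be hard at infinitely many horizons, let alone at all of them.

In this paper we answer that question. The answer turns on what appears in \cite{SBC} as a technical obstacle: the compactly supported needles of Bull \cite{Bull} have infinite norm for the SE kernel, and had to be replaced by band-limited ones. Either kind of needle yields a minimax bound, but for a fixed function they behave very differently. A compactly supported needle can be given a flat top, on which the next needle is hidden, and so on forever. When the kernel rules out such needles, we show that nothing can take their place. Every function then has a maximizer that is a regular solution of one of countably many systems of equations in its derivatives, and a suitable system can be identified from noisy samples.

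\subsection{Setup} \label{sec:setup}

The domain is $D=[0,1]^d$. The kernel is stationary, $k(x,x')=\int e^{\mathrm i\langle\xi,x-x'\rangle}K(\xi)\,d\xi$, where $K$ is an even probability density that is bounded away from zero on compact sets. Its RKHS $\Hc$ consists of the real functions on $\RR^d$ of the form
\begin{equation}
f(x)=\int e^{\mathrm i\langle\xi,x\rangle}\tilde f(\xi)\,d\xi,\qquad \|f\|_k^2=\int\frac{|\tilde f(\xi)|^2}{K(\xi)}\,d\xi<\infty. \label{eq:norm}
\end{equation}
Let $\Fc_k(B)$ be the ball of radius $B$ in $\Hc$. Restricting its members to $D$ gives the class studied in \cite{SBC}. The parameters $d$, $k$, $B>0$ and $\sigma>0$ are fixed throughout.

An \emph{algorithm} specifies a possibly randomized strategy for each horizon $T$. In round $t$ the strategy picks $x_t\in D$ and observes $y_t=f(x_t)+z_t$, with independent $z_t\sim N(0,\sigma^2)$. At the end it reports a point $x^{(T)}\in D$. Calling $\Delta_f(x)=\max_Df-f(x)$ the \emph{gap} of $x$, we study two quantities:
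\begin{itemize}
\item \textbf{Simple regret:} $\rbar_T(f)=\EE[\Delta_f(x^{(T)})]$.
\item \textbf{Cumulative regret:} $\Rbar_T(f)=\EE[\sum_{t\le T}\Delta_f(x_t)]$.
\end{itemize}
The notation $O_f(\cdot)$ means that the implied constant may depend on $f$.

We call $k$ \emph{regular} if there is a continuous increasing function $\omega:[1,\infty)\to(0,\infty)$ such that $\log(1/K(\xi))=\Theta(\omega(\|\xi\|))$ as $\|\xi\|\to\infty$, and such that $\omega(r)/r$ and $\omega(r)/\sqrt r$ are both eventually monotone. For a regular kernel, set
\begin{equation}
\Ic(k)=\int_1^\infty\frac{\omega(r)}{r^2}\,dr.
\end{equation}
Only the finiteness of this integral matters. The SE kernel $\exp(-\|x-x'\|^2/(2l^2))$ has $\omega(r)=r^2$, and the rational quadratic kernel has $\omega(r)=r$, so both have $\Ic(k)=\infty$. The Mat\'ern-$\nu$ kernel has $K(\xi)=\Theta((1+\|\xi\|^2)^{-\nu-d/2})$, so $\omega(r)=\log(1+r)$ and $\Ic(k)<\infty$.

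\subsection{Related Work}

Regret bounds for this problem began with \cite{Srinivas}. The lower bounds of \cite{SBC} are matched up to logarithmic factors by several algorithms, for example those of \cite{Valko,Vakili,Li}. For the SE kernel, the cumulative lower bound has been raised to $\Omega\big(\sqrt{T(\log T/\log\log T)^d}\big)$ by Iwazaki on the sphere \cite{Iwazaki26}, and by Ma and Scarlett on the cube \cite{Ma}, using \cite{Janz}. The work \cite{Ma} also treats general continuous kernels. All of these results are uniform over $\Fc_k(B)$.

Faster rates are known under assumptions on the maximum. If it is unique with a non-singular Hessian, smoothness yields simple regret approaching $1/T$ \cite{Fabian,Polyak,Belitser}. Similar assumptions yield cumulative regret near $\sqrt T$ \cite{Auer}, and underlie results for the Bayesian setting \cite{Scarlett18,Iwazaki25}. Other bounds are stated in terms of the size of the near-optimal sets \cite{Wang,Shekhar}, with lower bounds for algorithms that perform uniformly well on a class or a neighborhood. We must instead handle every function. The SE space contains $-P(x)^2e^{-\|x\|^2/(2l^2)}$ for each polynomial $P$, so the maximizers can form an arbitrary real algebraic set, with arbitrary singularities.

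Fixed-instance rates have been studied in statistics and learning theory under the names individual rates, superefficiency and universal rates \cite{Antos,Gyorfi,Brown,Bousquet}, and recently for optimization in Hilbert spaces \cite{Hinder}. We are not aware of a previous determination of such rates for GP bandits.

Our proofs draw on several existing ideas. Lemma \ref{lem:cert} adapts the deflation of singular equations \cite{Leykin,Hauenstein} and a desingularization argument of Wilkie \cite{Wilkie}. Selecting the first of countably many hypotheses that fits the data is in the spirit of Cover \cite{Cover}, and the two-stage design resembles \cite{Belitser}. The change of measure for a single needle follows \cite{SBC}. Our Mat\'ern algorithm combines zooming \cite{Kleinberg}, local polynomials \cite{Liu}, barycentric spanners \cite{Awerbuch} and random subsampling of arms \cite{Carpentier}.

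\section{Main Results} \label{sec:results}

We begin with the exact rates for the SE kernel.

\begin{theorem} \label{thm:se}
\emph{(SE Kernel)} Let $k$ be the SE kernel, in any dimension.
\begin{enumerate}
\item There are two algorithms, using no knowledge of $l$, $B$ or $\sigma$, that respectively achieve
\begin{equation}
\rbar_T(f)=O_f\bigg(\frac1T\Big(\frac{\log T}{\log\log T}\Big)^2\bigg)\qquad\text{and}\qquad \Rbar_T(f)=O_f(\sqrt T) \label{eq:se}
\end{equation}
for every $f\in\Hc$.
\item No algorithm satisfies either bound in \eqref{eq:se} with $o(\cdot)$ in place of $O_f(\cdot)$ for every $f\in\Fc_k(B)$.
\end{enumerate}
\end{theorem}

The next theorem identifies the regular kernels for which this behavior occurs.

\begin{theorem} \label{thm:dich}
\emph{(Dichotomy)} Let $k$ be regular.
\begin{enumerate}
\item If $\Ic(k)=\infty$, then $\Hc$ contains no non-zero compactly supported function. There are two algorithms, using no knowledge of $k$, $B$ or $\sigma$, that respectively achieve
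\begin{equation}
\rbar_T(f)=O_f\big((\log T)^6/T\big)\qquad\text{and}\qquad\Rbar_T(f)=O_f(\sqrt T)
\end{equation}
for every $f\in\Hc$. No algorithm has $\rbar_T(f)=o(1/T)$ for every $f\in\Fc_k(B)$, and none has $\Rbar_T(f)=o(\sqrt T)$ for every such $f$.
\item If $\Ic(k)<\infty$, then $\Hc$ contains non-zero compactly supported functions, and for every algorithm there is an $f\in\Fc_k(B)$ with
\begin{equation}
\limsup_{T\to\infty}\sqrt T\,\rbar_T(f)=\limsup_{T\to\infty}\frac{\Rbar_T(f)}{\sqrt T}=\infty.
\end{equation}
\end{enumerate}
\end{theorem}

The simple regret thus jumps from $T^{-1+o(1)}$ to worse than $T^{-1/2}$, with nothing in between. Infinite differentiability does not determine the side. For example, $\omega(r)=r/(\log r)^b$ (for large $r$) gives infinitely differentiable functions for every $b$, and falls under the first part exactly when $b\le1$.

For the Mat\'ern-$\nu$ kernel and $s\in\{1,2\}$, define
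\begin{equation}
\beta_s=\max_{0\le\theta\le1}\theta\Big(s+\frac{d(1-\theta)}{\nu}\Big)=
\begin{cases} s & d\le s\nu,\\[1mm] \dfrac{(s\nu+d)^2}{4\nu d} & d>s\nu.\end{cases} \label{eq:beta}
\end{equation}

\begin{theorem} \label{thm:mat}
\emph{(Mat\'ern Kernel)} Let $k$ be the Mat\'ern-$\nu$ kernel, with any $\nu>0$.
\begin{enumerate}
\item For every algorithm and every positive sequence $b_T\to0$, there is an $f\in\Fc_k(B)$ such that, for infinitely many $T$,
\begin{equation}
\rbar_T(f)\ge b_T\,T^{-\frac{\nu}{2\nu+d}}\qquad\text{and}\qquad\Rbar_T(f)\ge b_T\,T^{\frac{\nu+d}{2\nu+d}}.
\end{equation}
\item With $T$ ranging over the powers of two, and the infima taken over all algorithms,
\begin{equation}
\inf\sup_{f\in\Fc_k(B)}\liminf_{T\to\infty}\frac{\log\rbar_T(f)}{\log T}=-\frac1{\beta_2},\qquad
\inf\sup_{f\in\Fc_k(B)}\liminf_{T\to\infty}\frac{\log\Rbar_T(f)}{\log T}=\frac{\beta_1}{1+\beta_1}. \label{eq:liminf}
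\end{equation}
\end{enumerate}
\end{theorem}

We use powers of two in \eqref{eq:liminf} because a strategy may depend on $T$. Over all integers, it could treat the digits of $T$ as a free guess at the location of the maximizer.

\textbf{Comparisons to Minimax Bounds:} Table \ref{tbl} summarizes the results. For the SE kernel, the minimax theory requires more than $\epsilon^{-2}$ samples to reach simple regret $\epsilon$, whereas $\epsilon^{-1-o(1)}$ samples suffice for each fixed function. The dimension-dependent power of $\log T$, which is the subject of \cite{SBC,Iwazaki26}, disappears from both notions of regret. For the Mat\'ern kernel, both exponents in \eqref{eq:liminf} are strictly below the minimax ones, for all $d$ and $\nu$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|c|}
\hline
 & Minimax (known) & Fixed $f$, infinitely many $T$ & Fixed $f$, all large $T=2^n$\\ \hline\hline
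SE, simple & $T^{-1/2}(\log T)^{\Theta(d)}$ & $\frac1T\big(\frac{\log T}{\log\log T}\big)^2$ & not studied here\\ \hline
SE, cumulative & $\sqrt T(\log T)^{\Theta(d)}$ & $\sqrt T$ & not studied here\\ \hline
Mat\'ern, simple & $T^{-\frac{\nu}{2\nu+d}}$ & $T^{-\frac{\nu}{2\nu+d}}$ & $T^{-1/\beta_2}$\\ \hline
Mat\'ern, cumulative & $T^{\frac{\nu+d}{2\nu+d}}$ & $T^{\frac{\nu+d}{2\nu+d}}$ & $T^{\beta_1/(1+\beta_1)}$\\ \hline
\end{tabular}
\caption{The regret that can be forced on every algorithm. Mat\'ern entries are up to factors $T^{o(1)}$.} \label{tbl}
\end{table}

The constants in our upper bounds cannot be uniform in $f$, by \cite{SBC}, and we do not estimate them. Nor do we claim that our algorithms are computationally efficient. Section \ref{sec:safe} shows, however, that the SE rates are compatible with worst-case regret within logarithmic factors of the minimax value.

\section{Construction of a Countable Family of Certificates} \label{sec:cert}

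In this section and the next, $k$ is regular, $\Ic(k)=\infty$, and $f\in\Hc$ is fixed. The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Properties of the RKHS}

Call a positive sequence $m=(m_n)_{n\ge0}$ with $m_0=1$ \emph{admissible} if the ratios $\mu_n=m_n/m_{n-1}$ are non-decreasing, $\mu_n=O(n)$, and $\sum_n1/(n\mu_n)=\infty$. The Denjoy--Carleman class $\Cc_m$ consists of the smooth functions $g$, on open subsets of Euclidean spaces, that satisfy a bound $|\partial^\alpha g|\le C^{|\alpha|+1}|\alpha|!\,m_{|\alpha|}$ on each compact set.

\begin{lemma} \label{lem:dc}
\emph{\cite[Secs.~2--4]{BM}} If $m$ is admissible, then $\Cc_m$ contains the real-analytic functions, and is closed under sums, products, partial differentiation and composition. When the implicit function theorem is applied to equations in $\Cc_m$, the solution is in $\Cc_m$. If $g\in\Cc_m$ has a connected domain and its Taylor series at some point is zero, then $g=0$.
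\end{lemma}

The following two lemmas are proved in the appendix.

\begin{lemma} \label{lem:qa}
There are an admissible $m$ and a constant $C$, depending only on $k$, such that $\sup|\partial^\alpha g|\le C^{|\alpha|+1}|\alpha|!\,m_{|\alpha|}\|g\|_k$ for all $g\in\Hc$ and all $\alpha$.
\end{lemma}

In particular, $\Hc$ has no non-zero compactly supported member.

To remove the boundary of $D$, define $\chi:\RR^d\to D$ by $\chi(u)_j=(1-\cos u_j)/2$, and let $F=f\circ\chi$. Then $F$ is $2\pi$-periodic, $F\in\Cc_m$, and $\max F=\max_Df$. We query or report a point $u$ by querying or reporting $\chi(u)$. Write $F(u)=\sum_{p\in\mathbb Z^d}F_pe^{\mathrm i\langle p,u\rangle}$ and $|p|=\|p\|_\infty$.

\begin{lemma} \label{lem:fourier}
We have $|F_p|\le Ce^{-c\sqrt{|p|}}$. For the SE kernel and $p\ne0$, we also have $|F_p|\le\|f\|_k\exp\big(-\frac12|p|\log|p|+|p|/l^2\big)$.
\end{lemma}

\subsection{Certificates}

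The equation $\nabla F=0$ may locate a maximizer in a very unstable way. If $F(u)=-(u-\theta)^4$ near its maximum, an error $\delta$ in $F'$ moves the solution by order $\delta^{1/3}$. The equation $F'''=0$ has the same solution and is stable. We show that some stable system always exists.

A \emph{differential polynomial} is a polynomial with rational coefficients in $u_1,\dots,u_d$ and finitely many symbols $\partial^\alpha\phi$. A \emph{certificate} is a triple $(G,v,\rho)$, where $G$ is a $d$-tuple of differential polynomials, $v\in\QQ^d$, and $\rho>0$ is rational. Substituting a smooth function $\phi$ gives a map $G[\phi]:\RR^d\to\RR^d$, with Jacobian matrix $\nabla G[\phi]$. There are countably many certificates, and we fix an enumeration of them. Let $\BB(v,\rho)$ denote a closed Euclidean ball, and use the operator norm for matrices.

\begin{lemma} \label{lem:cert}
There are a certificate $(G,v,\rho)$ and a maximizer $u^*$ of $F$ such that
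\begin{equation}
G[F](u^*)=0,\qquad\|u^*-v\|\le\rho/4,\qquad\|\nabla G[F]-I\|\le1/8\ \text{ on }\BB(v,\rho).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Ac\subset\Cc_m$ be the ring of functions obtained by substituting $F$ into differential polynomials. It is closed under differentiation. It suffices to find $g_1,\dots,g_d\in\Ac$ that vanish at a maximizer $u^*$ and have independent gradients there. Indeed, we can then multiply $(g_1,\dots,g_d)$ by a rational approximation to the inverse of its Jacobian at $u^*$, take $\rho$ small, and take $v$ close to $u^*$.

Let $u^0$ be any maximizer, and let $\Ac_0=\{g\in\Ac:g(u^0)=0\}$. Choose $g_1,\dots,g_\ell\in\Ac_0$ whose gradients at $u^0$ form a basis of the real span of $\{\nabla g(u^0):g\in\Ac_0\}$. If $\ell=d$, we are done. Otherwise, order the coordinates so that $J=\det(\partial_jg_i)_{i,j\le\ell}$ is non-zero at $u^0$, with $J=1$ if $\ell=0$.

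Near $u^0$, the common zeros of $g_1,\dots,g_\ell$ form a graph $\gamma(z)=(\psi(z),z)$, where $z=(u_{\ell+1},\dots,u_d)$ ranges over a ball about a point $z^0$ with $\gamma(z^0)=u^0$. By Lemma \ref{lem:dc}, the components of $\gamma$ are in $\Cc_m$. For $j>\ell$ and $g\in\Ac$, define
\begin{equation}
X_jg=\det\frac{\partial(g_1,\dots,g_\ell,g)}{\partial(u_1,\dots,u_\ell,u_j)}\in\Ac.
\end{equation}
These operators have two properties:
\begin{itemize}
\item If $g\in\Ac_0$, then $X_jg\in\Ac_0$. This holds because $\nabla g(u^0)$ is a linear combination of the $\nabla g_i(u^0)$.
\item We have $(X_jg)\circ\gamma=(J\circ\gamma)\,\partial_j(g\circ\gamma)$. To see this, add $\partial_j\psi_i$ times the $i$-th column to the last column, for each $i\le\ell$. Since $g_i\circ\gamma=0$, the last column becomes $(0,\dots,0,\partial_j(g\circ\gamma))$.
\end{itemize}

We claim that $g\circ\gamma=O(\|z-z^0\|^n)$ for every $g\in\Ac_0$ and every $n\ge1$. This is clear for $n=1$. If it holds for $n$, the two properties give $\partial_j(g\circ\gamma)=O(\|z-z^0\|^n)$ for all $j>\ell$, and integrating from $z^0$ gives the claim for $n+1$.

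Thus $g\circ\gamma$ has zero Taylor series at $z^0$, and vanishes identically by Lemma \ref{lem:dc}. Each $\partial_iF$ belongs to $\Ac_0$, so $F\circ\gamma$ is constant, and every $\gamma(z)$ is a maximizer. Choose a rational $z$ with $J(\gamma(z))\ne0$. Set $u^*=\gamma(z)$, and let $g_j(u)=u_j-u^*_j$ for $j>\ell$, which is in $\Ac$ because $u^*_j$ is rational. Then $g_1,\dots,g_d$ vanish at $u^*$, and their Jacobian determinant there is $J(u^*)\ne0$.
\end{proof}

\section{Upper Bounding the Regret} \label{sec:upper}

In Sections \ref{sec:pilot}--\ref{sec:rates}, constants and the meaning of ``large'' may depend on $f$, $k$ and $\sigma$. The algorithms use none of these. If $T$ is too small for the stated sample sizes, they act arbitrarily.

\subsection{Locating a Maximizer} \label{sec:pilot}

The \emph{pilot stage} has a budget $N$, and uses $\delta=N^{-2/5}$ and $n_0=\lceil(\log N)^3\rceil$. It samples each point of the grid $\frac{2\pi}{2n_0+1}\{0,\dots,2n_0\}^d$ exactly $\lfloor N/(2n_0+1)^d\rfloor$ times. Let $\hat F$ be the trigonometric polynomial with frequencies $|p|\le n_0$ that interpolates the sample means. Among the first $N$ certificates, the algorithm selects the earliest one that passes three tests:
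\begin{enumerate}
\item[(i)] $\|\nabla G[\hat F]-I\|\le1/4$ on $\BB(v,\rho)$;
\item[(ii)] $G[\hat F]$ has a zero $\hat u\in\BB(v,\rho/2)$;
\item[(iii)] $\hat F(\hat u)\ge\max\hat F-\sqrt\delta$.
\end{enumerate}
It returns the corresponding $\hat u$, or $\hat u=0$ if no certificate passes.

\begin{lemma} \label{lem:pilot}
There is a finite set $Z^*$ of maximizers of $F$, not depending on $N$, with the following property. For large $N$, there is an event $\Ec$ determined by the pilot stage, with $\PP[\Ec]\ge1-N^{-2}$, on which $\|\nabla^2\hat F-\nabla^2F\|\le C\delta$ everywhere and $\|\hat u-u^*\|\le C\delta$ for some $u^*\in Z^*$.
\end{lemma}

\begin{proof}
Let $i_0$ be the index of the certificate in Lemma \ref{lem:cert}. Let $q\ge2$ exceed the order of every derivative appearing in the first $i_0$ certificates.

\textbf{Estimation error:} Let $\Ec$ be the event that every sample mean is within $N^{-0.45}$ of its expectation. Each is an average of $N^{1-o(1)}$ observations, so $\PP[\Ec]\ge1-N^{-2}$ for large $N$. Each coefficient of $\hat F$ is an average of the sample means with weights of modulus one. Moreover, interpolation replaces each frequency $|p|>n_0$ by one of size at most $n_0$. Hence, on $\Ec$, for $|\alpha|\le q$ and large $N$,
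\begin{equation}
\sup|\partial^\alpha(\hat F-F)|\le(2n_0+1)^dn_0^qN^{-0.45}+2\sum_{|p|>n_0}|p|^q|F_p|\le\delta,
\end{equation}
by Lemma \ref{lem:fourier}. For each of the first $i_0$ certificates, it follows that $G[\hat F]-G[F]$ and its Jacobian have norm at most $C\delta$ on $\BB(v,\rho)$.

We use the following fact twice. If $\|\nabla\Phi-I\|\le1/2$ on $\BB(v,\rho)$, then $\Phi$ is injective there. If also $\|a-v\|+2\|\Phi(a)\|\le\rho$, then $\Phi$ has a zero in $\BB(a,2\|\Phi(a)\|)$, because $u\mapsto u-\Phi(u)$ is a contraction of that ball into itself.

\textbf{Certificate $i_0$ passes:} Test (i) holds once $C\delta\le1/8$. At the maximizer $u^*$ of Lemma \ref{lem:cert} we have $\|G[\hat F](u^*)\|\le C\delta$, so $G[\hat F]$ has a zero within $2C\delta$ of $u^*$. This gives (ii). At that zero, $\hat F$ is within $O(\delta)$ of its maximum, which gives (iii).

\textbf{The selected certificate is correct:} Its index is at most $i_0$. Let $Z$ be the set of points that are the unique zero of $G[F]$ in $\BB(v,\rho)$ for one of the first $i_0$ certificates. This set is finite and does not depend on $N$. Let $Z^*$ be the set of maximizers in $Z$.

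For the selected certificate, tests (i) and (ii) give $\|\nabla G[F]-I\|\le1/2$ on $\BB(v,\rho)$ and $\|G[F](\hat u)\|\le C\delta$. Hence $\hat u$ is within $2C\delta$ of some $u\in Z$. By (iii), $\max F-F(u)\le\sqrt\delta+O(\delta)$. On the finite set $Z\setminus Z^*$, the function $\max F-F$ is bounded below by a positive constant. Therefore $u\in Z^*$ for large $N$.
\end{proof}

\subsection{A Newton Step}

Lemma \ref{lem:pilot} gives a gap of $O(\delta^2)$, and one correction brings this to the optimal order. Let $\hat H=-\nabla^2\hat F(\hat u)$. Form $\hat H^\dagger$ by inverting the eigenvalues of $\hat H$ that are at least $\sqrt\delta$, and replacing the others by zero. Given an estimate $\hat g$ of $\nabla F(\hat u)$, set
\begin{equation}
u^+=\hat u+\hat H^\dagger\hat g.
\end{equation}

\begin{lemma} \label{lem:newton}
Let $\Delta=\max F-F$. For large $N$, on the event $\Ec$, and for every $\hat g\in\RR^d$,
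\begin{equation}
\Delta(u^+)\le C\big(\delta^3+\|\hat g-\nabla F(\hat u)\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $u^*$ from Lemma \ref{lem:pilot}, and let $H=-\nabla^2F(u^*)\succeq0$ and $e=\hat u-u^*$. Then $\|e\|\le C\delta$ and $\|\hat H-H\|\le C\delta$. As $Z^*$ is finite, the non-zero eigenvalues of $H$ are bounded below. By Weyl's inequality, each eigenvalue of $\hat H$ is therefore either $O(\delta)$ or at least a positive constant. It follows that $\|\hat H^\dagger\|\le C$, and that the orthogonal projection $\Pi=I-\hat H^\dagger\hat H$ satisfies $\|\Pi H\Pi\|\le C\delta$. Taylor's theorem gives $\Delta(u^*+\Pi e)\le C\delta^3$.

Since $\nabla F(\hat u)=-\hat He+O(\delta^2)$, we have
\begin{equation}
u^+=u^*+\Pi e+w,\qquad\|w\|\le C\big(\delta^2+\|\hat g-\nabla F(\hat u)\|\big).
\end{equation}
Finally, $\Delta$ is non-negative on $\RR^d$ with Hessian bounded by some $L$, so $\|\nabla\Delta\|^2\le2L\Delta$. Consequently $\Delta(a+w)\le2\Delta(a)+L\|w\|^2$ for all $a$ and $w$. Apply this with $a=u^*+\Pi e$.
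\end{proof}

\subsection{Proofs of the Upper Bounds in Theorems \ref{thm:se} and \ref{thm:dich}} \label{sec:rates}

Let $e_1,\dots,e_d$ be the coordinate vectors. Biases and variances below are conditional on the pilot stage.

\textbf{Cumulative regret:} Run the pilot stage with $N=\lceil\sqrt T\rceil$, so that $\delta=\Theta(T^{-1/5})$. Then sample each point $\hat u\pm\delta e_j$ for $N'=\lceil\sqrt T/\delta^2\rceil=O(T^{9/10})$ rounds, and form $\hat g$ by central differences. Play $u^+$ in all remaining rounds.

The pilot stage costs $O(\sqrt T)$, and the failure of $\Ec$ contributes $O(TN^{-2})=O(1)$. On $\Ec$, the points $\hat u\pm\delta e_j$ have gap $O(\delta^2)$, so the second stage costs $O(N'\delta^2)=O(\sqrt T)$. Each coordinate of $\hat g$ has bias $O(\delta^2)$ and variance $\sigma^2/(2N'\delta^2)=O(T^{-1/2})$. By Lemma \ref{lem:newton}, the last stage costs $O(T\delta^3+\sqrt T)=O(\sqrt T)$ on average.

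\textbf{Simple regret:} Run the pilot stage with $N=\lfloor T/2\rfloor$, so that $\delta^3=O(T^{-6/5})$. We estimate the gradient by M.~Riesz's interpolation formula \cite[Ch.~X]{Zygmund}. It states that every univariate trigonometric polynomial $P$ of degree at most $n$ satisfies
\begin{equation}
P'(u)=\sum_{i=1}^{2n}c_iP(u+\theta_i),\qquad\theta_i=\frac{(2i-1)\pi}{2n},\qquad c_i=\frac{(-1)^{i+1}}{4n\sin^2(\theta_i/2)},
\end{equation}
and that $\sum_i|c_i|=n$. Take $n=\lceil4\log T/\log\log T\rceil$ for Theorem \ref{thm:se}, and $n=\lceil(\log T)^3\rceil$ for Theorem \ref{thm:dich}.

Sample each point $\hat u+\theta_ie_j$ for $\lceil T|c_i|/(4dn)\rceil$ rounds, using at most $T/4+2dn$ rounds in total. Let $\hat g_j$ be the sum over $i$ of $c_i$ times the sample mean, and report $u^+$. The variance of $\hat g_j$ is at most $4d\sigma^2n^2/T$. Its bias is at most $2\sum_{|p|>n}|p||F_p|$, which is $O(1/T)$ in both cases by Lemma \ref{lem:fourier}. (For the SE kernel, note that $\frac12n\log n=(2+o(1))\log T$.) Lemma \ref{lem:newton} now gives $\rbar_T(f)=O(n^2/T)$, as required.

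Restarting on epochs of doubling length removes the need to know $T$. The proofs of the upper bounds in Theorem \ref{thm:dich} use only that $F\in\Cc_m$, so those bounds also hold for every function that is real-analytic near $D$.

\subsection{Retaining Worst-Case Guarantees} \label{sec:safe}

Suppose that $\sigma$ is known. Our algorithm $\mathsf A$ can then be combined with an algorithm $\mathsf B$ that has a uniform guarantee on $\Fc_k(B)$.

For the simple regret, run each algorithm for $\lfloor T/4\rfloor$ rounds, and sample each of their two outputs $\lfloor T/4\rfloor$ times. Report the output of $\mathsf B$ only if its sample mean is larger by at least $\epsilon=8\sigma\sqrt{(\log T)/T}$. With probability $1-O(T^{-3})$, the reported point is no worse than that of $\mathsf A$, and at most $2\epsilon$ worse than that of $\mathsf B$. For the SE kernel with $d\ge2$, the order of $\epsilon$ is at most that of the minimax lower bound in \cite{SBC}.

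For the cumulative regret, suppose that $\mathsf B$ guarantees $\sqrt t(\log t)^b$ at large horizons $t$, where $b\ge1$. Let $\Lambda=(\log T)^b$. Run $\mathsf B$ for $t_0=\lceil T/\Lambda^2\rceil$ rounds, and let $\bar y$ be the mean observation and $R'$ the regret incurred. Then run $\mathsf A$, and switch to a fresh copy of $\mathsf B$ if the sum of $\bar y-y_t$ over the rounds of $\mathsf A$ ever exceeds $2\Lambda^2\sqrt T$.

For large $T$, with probability $1-O(1/T)$, this sum after any number $t$ of rounds is within $\Lambda^2\sqrt T$ of the regret of $\mathsf A$ minus $tR'/t_0$. On this event, a switch requires $\mathsf A$ to incur regret $\Lambda^2\sqrt T$. By Markov's inequality this has probability $O_f(\Lambda^{-2})$, so the rate $O_f(\sqrt T)$ is preserved. On the same event, the regret of $\mathsf A$ never exceeds $3\Lambda^2\sqrt T+TR'/t_0+2B$. The worst-case average regret is therefore $O(\Lambda^2\sqrt T)$.

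\section{Lower Bounding the Regret} \label{sec:lower}

Fix an algorithm and a horizon. Let $P_f$ be the law of the first $n\le T$ rounds under $f$, including the reported point if $n=T$. Pinsker's inequality and the chain rule for divergence bound the total variation distance by
\begin{equation}
\mathrm{TV}(P_f,P_g)^2\le\frac1{4\sigma^2}\,\EE_f\bigg[\sum_{t\le n}\big(f(x_t)-g(x_t)\big)^2\bigg]. \label{eq:tv}
\end{equation}
In particular, $\rbar_T(f)$ and $\Rbar_T(f)$ are continuous functions of $f\in\Hc$.

\subsection{Completion of the Proofs of Theorem \ref{thm:se} and Theorem \ref{thm:dich}(1)}

We use a standard two-point argument (cf.\ \cite{Shamir}), and pass to a fixed function by the Baire category theorem.

\textbf{A ball of concave functions:} Following \cite{SBC}, let $h(x)=\int\cos\langle\xi,x\rangle\,\tilde h(\xi)\,d\xi$ for a smooth radial probability density $\tilde h$ of compact support. We take the support in $\BB(0,d^{-1/2})$. The function $h$ and its derivatives lie in $\Hc$. For $\|x\|\le\sqrt d$, we have $-\nabla^2h(x)\succeq\cos(1)\int\xi\xi^\top\tilde h\succ0$.

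Translate $h$ to the center of $D$ and scale it to have norm $B/2$. By Lemma \ref{lem:qa}, there are a closed ball $\Uc\subset\Fc_k(B)$ about this function and constants $\lambda,L>0$ such that each $f\in\Uc$ satisfies $\lambda I\preceq-\nabla^2f\preceq LI$ on $D$ and is maximized in the interior of $D$.

Suppose that $f_0$ and $f_1=f_0+\psi$ lie in $\Uc$, with maximizers $x^0$ and $x^1$. Then $\|\nabla\psi(x^0)\|=\|\nabla f_1(x^0)\|\le L\|x^0-x^1\|$, and $\Delta_{f_i}(x)\ge\frac\lambda2\|x-x^i\|^2$. Hence, for all $x\in D$,
\begin{equation}
\Delta_{f_0}(x)+\Delta_{f_1}(x)\ge2c_0\|\nabla\psi(x^0)\|^2,\qquad c_0=\frac{\lambda}{8L^2}.
\end{equation}
If $\mathrm{TV}(P_{f_0},P_{f_1})\le1/2$ for $n=T$, integrating against the minimum of the two laws gives
\begin{equation}
\rbar_T(f_0)+\rbar_T(f_1)\ge c_0\|\nabla\psi(x^0)\|^2,\qquad\Rbar_T(f_0)+\Rbar_T(f_1)\ge c_0T\|\nabla\psi(x^0)\|^2. \label{eq:two}
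\end{equation}

\textbf{Applying the Baire category theorem:} Let $a_T$ be one of the claimed rates, and suppose that the corresponding regret is $o(a_T)$ for every $f\in\Uc$. Fix $\eta>0$. For each $T_0$, the set of $f\in\Uc$ whose regret is at most $\eta a_T$ for all $T\ge T_0$ is closed. These sets cover $\Uc$, so one of them contains an open ball of $\Hc$. Let $f_0$ be its center and $x^0$ the maximizer of $f_0$.

If $\|\psi_T\|_k\to0$, then for large $T$ the regrets of $f_0$ and $f_0+\psi_T$ sum to at most $2\eta a_T$. In each case below we choose $\psi_T$ so that \eqref{eq:two} bounds this sum below by $ca_T$, with $c$ independent of $\eta$ and $f_0$. This is a contradiction for small $\eta$.

Let $\varphi(x)=\partial_1h(x-x^0)$. Then $|\varphi(x)|\le\min\{1,\|x-x^0\|\}$, and $\|\nabla\varphi(x^0)\|$ is a positive constant independent of $x^0$.
\begin{itemize}
\item \emph{Simple regret, $a_T=1/T$.} Take $\psi_T=\sigma T^{-1/2}\varphi$. By \eqref{eq:tv}, the total variation distance is at most $1/2$.
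\item \emph{Cumulative regret, $a_T=\sqrt T$.} Take $\psi_T=T^{-1/4}\varphi$. Since $\varphi^2\le2\Delta_{f_0}/\lambda$ and $\Rbar_T(f_0)\le\eta\sqrt T$, the right-hand side of \eqref{eq:tv} is at most $\eta/(2\lambda\sigma^2)$. This is at most $1/4$ for small $\eta$.
\item \emph{Simple regret, SE kernel.} Let $n$ be the largest odd integer below $\frac12\log T/\log\log T$, and let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Take
\begin{equation}
\psi_T(x)=\sigma T^{-1/2}\,\mathsf T_n(x_1-x^0_1)\,e^{-\|x-x^0\|^2/(2l^2)}.
\end{equation}
Then $|\psi_T|\le\sigma T^{-1/2}$ on $D$, so the total variation distance is at most $1/2$. Also $\|\nabla\psi_T(x^0)\|^2=\sigma^2n^2/T$. It remains to check the norm. Expanding $e^{\langle x,x'\rangle/l^2}$ shows that $(x_1/l)^j(j!)^{-1/2}e^{-\|x\|^2/(2l^2)}$ is a coordinate of a feature map for $k$, and so has norm at most one. The absolute values of the coefficients of $\mathsf T_n$ sum to at most $3^n$. Hence $\|\psi_T\|_k\le\sigma T^{-1/2}(3\max\{1,l\})^nn^{n/2}\le T^{-1/4+o(1)}$.
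\end{itemize}

\subsection{Nested Needles} \label{sec:needles}

For a cube $Q$, let $\frac12Q$ be the concentric cube with half the side length. A \emph{plateau function} for $Q$ is a function $\phi_Q\in\Hc$ with values in $[0,1]$ that equals one on $\frac12Q$ and vanishes outside the interior of $Q$. The next lemma is proved in the appendix.

\begin{lemma} \label{lem:plateau}
If $k$ is regular and $\Ic(k)<\infty$, then every cube of side $2^{-j}$ has a plateau function, with a norm $\Lambda_j$ that depends only on $j$. For the Mat\'ern kernel, one can take $\Lambda_j\le C_02^{\nu j}$ for all $j\ge0$.
\end{lemma}

Choose integers $0=j_0<j_1<\cdots$ and heights $a_1,a_2,\ldots>0$ with
\begin{equation}
a_{i+1}\le a_i/2,\qquad a_i\Lambda_{j_i}\le2^{-i}B. \label{eq:heights}
\end{equation}
Let $Q_0=D$. Given $Q_{i-1}$, divide $\frac12Q_{i-1}$ into $M_i=2^{d(j_i-j_{i-1}-1)}$ cubes of side $2^{-j_i}$, and let $Q_i$ be one of them. Define
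\begin{equation}
f=\sum_{i\ge1}a_i\phi_{Q_i}\in\Fc_k(B),
\end{equation}
and let $f_{i-1}$ be the sum of the first $i-1$ terms. The maximum of $f$ is $\sum_ia_i$. Outside the interior of $Q_i$, we have $f=f_{i-1}$ and $\Delta_f\ge a_i$. Inside it, we have $|f-f_{i-1}|\le2a_i$.

\begin{lemma} \label{lem:needle}
Fix $T$, the first $i-1$ stages of the construction, $j_i$ and $a_i$. Let $\kappa\in(0,1)$ satisfy $\kappa M_i\ge8$, and set $\tau_i=\kappa\sigma^2M_i/(32a_i^2)$. For all but a fraction $\kappa$ of the choices of $Q_i$, and however the construction is continued,
\begin{equation}
\Rbar_T(f)\ge\frac{a_i}2\min\{T,\lfloor\tau_i\rfloor\},\qquad\text{and}\qquad\rbar_T(f)\ge\frac{a_i}2\quad\text{if }T\le\tau_i. \label{eq:needle}
\end{equation}
\end{lemma}

\begin{proof}
Let $n=\min\{T,\lfloor\tau_i\rfloor\}$, and let $N_Q$ count the first $n$ queries that fall in the interior of $Q$. The candidate cubes have disjoint interiors. By Markov's inequality, all but a fraction $\kappa$ of them satisfy both
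\begin{equation}
\EE_{f_{i-1}}[N_Q]\le\frac{2n}{\kappa M_i}\le\frac n4,\qquad\PP_{f_{i-1}}[x^{(T)}\in\operatorname{int}Q]\le\frac2{\kappa M_i}\le\frac14.
\end{equation}
If $Q_i$ is such a cube, then \eqref{eq:tv} gives $\mathrm{TV}(P_{f_{i-1}},P_f)^2\le2na_i^2/(\kappa\sigma^2M_i)\le1/16$. Thus $\EE_f[N_{Q_i}]\le n/2$. If $n=T$, then also $\PP_f[x^{(T)}\in\operatorname{int}Q_i]\le1/2$. Both claims follow.
\end{proof}

\subsection{Completion of the Proof of Theorem \ref{thm:dich}}

Take $\kappa=1/2$ and $j_i=5i^2$, so that $M_i\ge16$ and $M_i\to\infty$. Choose integers $T_i$ that increase fast enough for $a_i=\frac\sigma8\sqrt{M_i/T_i}$ to satisfy \eqref{eq:heights}. Then $\tau_i=T_i$. Choose the cubes successively, so that \eqref{eq:needle} holds for stage $i$ at horizon $T_i$. Both $\sqrt{T_i}\,\rbar_{T_i}(f)$ and $\Rbar_{T_i}(f)/\sqrt{T_i}$ are then at least $\sigma\sqrt{M_i}/16$, which tends to infinity.

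\section{Application to the Mat\'ern Kernel} \label{sec:matern}

\subsection{Lower Bounds}

We use the heights $a_i=2^{-i-\nu j_i}B/C_0$, which satisfy \eqref{eq:heights}.

\textbf{Infinitely many horizons:} Take $\kappa=1/2$ and $T_i=\lfloor\tau_i\rfloor$. Fix $i$ and $j_{i-1}$, and let $j_i\to\infty$. Then $T_i\to\infty$, and $a_iT_i^{\nu/(2\nu+d)}$ has a positive limit. We can therefore choose $j_i$ so that $M_i\ge16$, $T_i\ge i$, and $a_i\ge2b_{T_i}T_i^{-\nu/(2\nu+d)}$. Choosing each $Q_i$ by Lemma \ref{lem:needle} proves Theorem \ref{thm:mat}(1).

\textbf{All large horizons:} Let $s=2$ for the simple regret and $s=1$ for the cumulative regret. Let $\theta\in[\frac12,1]$ attain the maximum in \eqref{eq:beta}, and set $j_i=\lceil j_{i-1}/\theta\rceil+2i$. Then $j_i\ge i^2$ and $j_{i-1}/j_i\to\theta$.

Use $\kappa=j_i^{-4}$ at stage $i$. The condition $\kappa M_i\ge8$ holds for large $i$: if $\theta<1$ then $M_i=2^{\Theta(j_i)}$, while if $\theta=1$ then $j_i=i(i+1)$ and $M_i=2^{d(2i-1)}$. Draw each $Q_i$ uniformly among its candidates. The probability that $Q_i$ is exceptional in Lemma \ref{lem:needle} for some horizon $2^n$ with $1\le n\le j_i^2$ is at most $j_i^{-2}$. By the Borel--Cantelli lemma, we can fix a realization in which this happens for only finitely many $i$.

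From the definitions, we have
\begin{equation}
\tau_ia_i^{2-s}=2^{(s\nu+d(1-\theta)+o(1))j_i}=a_{i+1}^{-\beta_s+o(1)}. \label{eq:scale}
\end{equation}
Given a large $T=2^n$, let $i$ be the largest index with $\tau_i\le T$. Then $T<\tau_{i+1}$, so $n=O(j_i)$, and \eqref{eq:needle} applies at both stages $i$ and $i+1$. Write $a=a_{i+1}$.
\begin{itemize}
\item For $s=2$, we have $\rbar_T(f)\ge a/2$, and \eqref{eq:scale} gives $T\ge a^{-\beta_2+o(1)}$. Hence $\rbar_T(f)\ge T^{-1/\beta_2-o(1)}$.
\item For $s=1$, we have $2\Rbar_T(f)\ge\max\{aT,a_i\lfloor\tau_i\rfloor\}=\max\{aT,a^{-\beta_1+o(1)}\}\ge T^{\beta_1/(1+\beta_1)-o(1)}$.
\end{itemize}
This proves the lower bounds in \eqref{eq:liminf}.

\subsection{Elimination with Random Thinning}

Partition $D$ into nested half-open dyadic cubes, closed on the upper faces of $D$. The cubes of \emph{depth} $j$ have side $2^{-j}$.

\textbf{Local estimation:} Let $q=\lfloor\nu\rfloor$. On a cube of side $w\le1$, each $f\in\Fc_k(B)$ is uniformly within $CBw^\nu$ of a polynomial of degree at most $q$. To see this, discard the frequencies $\|\xi\|>1/w$ in \eqref{eq:norm}, and replace the remaining exponentials by their Taylor polynomials at the center of the cube. By the Cauchy--Schwarz inequality and $q+1>\nu$, the error is at most
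\begin{equation}
CB\bigg(\int K(\xi)\min\{1,(w\|\xi\|)^{2q+2}\}\,d\xi\bigg)^{1/2}\le CBw^\nu.
\end{equation}

Let $S$ be a finite non-empty subset of a depth-$j$ cube. Take a basis $P_1,\dots,P_m$ of the restrictions to $S$ of polynomials of degree at most $q$, so that $m\le\binom{q+d}{d}$. Choose nodes $v_1,\dots,v_m\in S$ that maximize $|\det(P_a(v_b))|$. By Cramer's rule, the associated Lagrange functions are bounded by one on $S$.

Sample each node $\lceil8\sigma^24^{\nu j}\log T\rceil$ times, and let $\hat f$ be the interpolant of the sample means. Each mean is within $2^{-\nu j}$ of its expectation, except with probability at most $2T^{-4}$. When all of them are, we have
\begin{equation}
\max_S|\hat f-f|\le\epsilon_j:=A2^{-\nu j}, \label{eq:local}
\end{equation}
for a constant $A\ge\max\{2,B\}$ that depends only on $k$ and $B$.

\textbf{The algorithm:} Fix $\eta>0$ and $s\in\{1,2\}$, and set
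\begin{equation}
J=\bigg\lfloor\frac{\log_2T}{\nu(\beta_s+2-s)+2\eta}\bigg\rfloor,\qquad W_j=\big\lceil2^{(\nu\beta_s+\eta)J-s\nu j}\big\rceil\quad(0\le j\le J).
\end{equation}
Since $\beta_s\ge s$, we have $W_j\ge2^{\eta J}$. By equicontinuity, there is a finite set $S_0\subset D$ such that each $x\in D$ has a point $x'\in S_0$ in the same depth-$J$ cube with $|f(x)-f(x')|\le2^{-\nu J}$ for all $f\in\Fc_k(B)$. Give each depth-$J$ cube an independent uniform \emph{mark} in $[0,1]$, shared by all its points. In phases $j=0,\dots,J$, do the following:
\begin{enumerate}
\item Rank the depth-$j$ cubes $Q$ that meet $S_j$ by the smallest mark in $S_j\cap Q$. Keep the first $W_j$ of them, or all if there are fewer. Let $S_j'$ be the part of $S_j$ in the kept cubes.
\item For each kept cube $Q$, estimate $f$ on $S_j'\cap Q$ as above.
\item Set $S_{j+1}=\{x\in S_j':\hat f(x)\ge\max_{S_j'}\hat f-3\epsilon_j\}$.
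\end{enumerate}
Finally, play any point of $S_{J+1}$ in the remaining rounds, and report it. The phases use $O(\sum_jW_j4^{\nu j}\log T)=O(T2^{-\eta J}\log^2T)$ rounds, so they fit within the horizon for large $T$.

\subsection{Completion of the Proof of Theorem \ref{thm:mat}}

\textbf{Choosing the horizons:} Fix $f\in\Fc_k(B)$. Let $Z_j(b)$ be the number of depth-$j$ cubes that contain a point of gap at most $b2^{-\nu j}$. Write $Z_j=Z_j(1)\ge1$, and let $\zeta=\limsup_jj^{-1}\log_2Z_j\in[0,d]$. Passing to ancestors shows that
\begin{equation}
Z_j\le Z_j(2^{\nu i})\le2^{di}Z_{j-i}\qquad(0\le i\le j). \label{eq:anc}
\end{equation}
For fixed $b$, it follows that $Z_j(b)\le2^{\zeta j+o(J)}$ uniformly over $j\le J$. Moreover, the values of $J$ at consecutive powers of two differ by a bounded amount. By \eqref{eq:anc}, there is thus an infinite sequence of such horizons along which $Z_J=2^{\zeta J+o(J)}$. We work along this sequence.

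\textbf{The effect of thinning:} Let $\varrho=\min\{1,J^2/Z_J\}$ and $b=6\cdot2^\nu A$. With probability at least $1-e^{-J^2}$, one of the cubes counted by $Z_J$ has mark at most $\varrho$. That cube contains a point $x^\circ\in S_0$ of gap at most $\epsilon_J$.

Among the cubes counted by $Z_j(b)$, let $Y_j$ be the number that contain a mark at most $\varrho$. This is a sum of independent indicators, with $\EE[Y_j]\le Z_j(b)\min\{1,\varrho2^{d(J-j)}\}$. Writing $\theta=j/J$, we obtain
\begin{equation}
\frac{\log_2\EE[Y_j]+s\nu j}{J}\le(s\nu+\zeta)\theta+\min\{0,\,d(1-\theta)-\zeta\}+o(1).
\end{equation}
Apart from the $o(1)$ term, the right-hand side is piecewise linear in $\theta$, with its only breakpoint at $\theta_0=1-\zeta/d$. Its values at $0$, $\theta_0$ and $1$ are $0$, $\theta_0(s\nu+d(1-\theta_0))$ and $s\nu$. By \eqref{eq:beta}, all three are at most $\nu\beta_s$. Hence $\EE[Y_j]\le W_j/6$ for large $J$, and the Chernoff bound gives $\PP[Y_j\ge W_j]\le2^{-W_j}$.

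With probability $1-O(T^{-2})$, we conclude that $x^\circ$ exists, that $Y_j<W_j$ for all $j$, and that every estimate satisfies \eqref{eq:local}. Assume that these events occur.

\textbf{Bounding the gaps:} We show by induction that $x^\circ\in S_j$ and that every point of $S_j$ has gap at most $b2^{-\nu j}$. This holds for $j=0$ because $b\ge2B$. Suppose it holds for $j$. Every cube ranked no later than that of $x^\circ$ is then counted by $Y_j$, so $x^\circ\in S_j'$. By \eqref{eq:local}, we have $\hat f(x^\circ)\ge\max_Df-2\epsilon_j$, while $\hat f\le\max_Df+\epsilon_j$ on $S_j'$. Thus $x^\circ\in S_{j+1}$, and all gaps in $S_{j+1}$ are at most $6\epsilon_j=b2^{-\nu(j+1)}$.

For $s=2$, this gives $\rbar_T(f)=O(2^{-\nu J})=O\big(T^{-\nu/(\nu\beta_2+2\eta)}\big)$. For $s=1$, phase $j$ incurs regret $O(W_j2^{\nu j}\log T)$, and so
\begin{equation}
\Rbar_T(f)=O\big(2^{(\nu\beta_1+\eta)J}\log^2T+T2^{-\nu J}\big)=O\big(T^{1-\nu/(\nu\beta_1+\nu+2\eta)}\big).
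\end{equation}
Since $\eta>0$ is arbitrary, the upper bounds in \eqref{eq:liminf} follow.

\section{Conclusion}

We have determined how much of the minimax difficulty of noisy GP bandit optimization can be carried by a single function. For the SE kernel, the optimal rates are free of the dimension, and the simple regret decays almost quadratically faster than the minimax bound. Among regular kernels, such an improvement occurs exactly when compactly supported needles are absent. For the Mat\'ern kernel, the minimax exponents can be forced infinitely often, and strictly smaller exponents govern what can be forced at all large dyadic horizons.

Two questions remain. We have not found the exact rates for kernels that are infinitely smooth and have $\Ic(k)<\infty$. It would also be valuable to know whether a practical acquisition rule attains the rates of Theorem \ref{thm:se}.

\appendix

\subsection{Proof of Lemma \ref{lem:qa}}

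Since $\Ic(k)=\infty$, the ratio $\omega(r)/\sqrt r$ must be eventually non-decreasing. We only need an upper bound on $K$, so if $\omega(r)/r$ is eventually non-decreasing, we may replace $\omega(r)$ by $r$. After rescaling $\omega$, there is then an $r_1$ such that $K(\xi)\le e^{-2\omega(\|\xi\|)}$ for $\|\xi\|\ge r_1$, and such that on $[r_1,\infty)$ the ratio $\omega(r)/r$ is non-increasing and $\omega(r)/\sqrt r$ is non-decreasing.

Define $r_n\ge r_1$ by $\omega(r_n)=n\omega(r_1)$. Then $\mu_n=r_n/n$ is non-decreasing, and $r_n/n^2$ is non-increasing. Moreover,
\begin{equation}
\sum_{n\ge1}\frac1{r_n}=\int_{r_1}^\infty\Big\lfloor\frac{\omega(r)}{\omega(r_1)}\Big\rfloor\frac{dr}{r^2}=\infty.
\end{equation}
Hence $m_n=\mu_1\cdots\mu_n$ is admissible.

For $r\ge r_n$ we have $\omega(r)\ge n\omega(r_1)\sqrt{r/r_n}$. It follows that $r^{2n}e^{-\omega(r)}\le(Cr_n)^{2n}$ for all $r\ge r_1$. Since $e^{-\omega(\|\xi\|)}$ is integrable at infinity, we obtain $\int\|\xi\|^{2n}K\le(Cr_n)^{2n}$ for $n\ge1$. By the Cauchy--Schwarz inequality, $|g|\le\|g\|_k$, and $|\partial^\alpha g|\le(Cr_n)^n\|g\|_k$ when $|\alpha|=n\ge1$. Finally, $r_j\ge(j/n)^2r_n$ for $j\le n$, so $n!\,m_n=r_1\cdots r_n\ge e^{-2n}r_n^n$.

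\subsection{Proof of Lemma \ref{lem:fourier}}

Choose a coordinate $j$ with $|p_j|=|p|$. Since $F\in\Cc_m$ and $\mu_n=O(n)$, integrating by parts $n$ times in $u_j$ gives $|F_p|\le C(Cn^2/|p|)^n$. Taking $n=\lfloor\sqrt{|p|/(eC)}\rfloor$ proves the first bound.

For the SE kernel, $K$ is the $N(0,l^{-2}I)$ density. By \eqref{eq:norm} and the Cauchy--Schwarz inequality, $f$ extends to an entire function with $|f(x+\mathrm iy)|\le\|f\|_ke^{\|y\|^2/l^2}$. In the integral defining $F_p$, shift $u_j$ by $-\mathrm i\tau\operatorname{sign}(p_j)$, where $\tau=\frac12\log|p|$. This gains a factor $e^{-\tau|p|}$. On the new contour, the imaginary part of $\chi(u)$ has norm at most $e^\tau=\sqrt{|p|}$, which proves the second bound.

\subsection{Proof of Lemma \ref{lem:plateau}}

We use Ingham's construction \cite{Ingham}. For $r\ge1$, let $\Omega(r)=C\omega(\sqrt d\,r)+\sqrt r$, with $C$ so large that $1/K(\xi)\le Ce^{\Omega(\|\xi\|_\infty)}$ whenever $\|\xi\|_\infty\ge1$. For large $n$, define $r_n$ by $\Omega(r_n)=n$. Then $\sum_n1/r_n\le\int_1^\infty\Omega(r)r^{-2}dr<\infty$.

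Let $Q$ have side $w$. Let $V=\sum_{n\ge n_1}V_n$, where the $V_n$ are independent and uniform on $[-e/r_n,e/r_n]^d$, and $n_1$ is so large that $\sum_{n\ge n_1}e/r_n<w/8$. Define $\phi_Q(x)=\PP[x-V\in\frac34Q]$. This function has the required values.

If $r_n\le\|\xi\|_\infty$, then the characteristic function of $V_n$ at $\xi$ has modulus at most $1/e$. There are at least $\Omega(\|\xi\|_\infty)-n_1$ such indices, so $|\tilde\phi_Q(\xi)|\le Ce^{-\Omega(\|\xi\|_\infty)}$ for $\|\xi\|_\infty\ge1$. As $\Omega(r)\ge\sqrt r$, the integral in \eqref{eq:norm} is finite. Translation preserves the norm.

For the Mat\'ern kernel, rescale a plateau function $\phi$ for the unit cube. For $w\le1$, a change of variables in \eqref{eq:norm} gives
\begin{equation}
\|\phi(\cdot/w)\|_k^2\le Cw^d\int|\tilde\phi(\xi)|^2\big(1+\|\xi\|^2/w^2\big)^{\nu+d/2}d\xi\le Cw^{-2\nu}\|\phi\|_k^2.
\end{equation}

\end{document}
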